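# Sharp Tensor-Train Ranks for Gibbs Approximations of Proximal Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-train (TT) proximal point methods compress the function $\exp(-f/\delta)$ once and then read approximate proximal points at many anchors from the same tensor. We determine the ranks that this requires. Let $f$ be real-analytic and bounded below, and let $k_j$ be the generic rank of the Hessian block that couples the first $j$ variables to the others. On small balls of radius $R$ around almost every anchor, the least $j$-th TT rank giving accuracy $\varepsilon$ is of exact order
$$\Big(\frac{R^2}{\delta}\log\Big(1+\frac{\delta}{\varepsilon^2}\Big)\Big)^{k_j/2},$$
provided $\varepsilon$ is small and above the $O(\delta)$ bias, and $R$ is above an explicit threshold. The lower bound holds for every grid and for cores of either sign. Nonnegative cores attain it for all $j$ simultaneously. We also determine the ranks of $\exp(-f/\delta)$ at a fixed relative Frobenius tolerance when the minimizers form a nondegenerate compact connected analytic manifold. They are of exact order $\delta^{-k_j^\infty/2}$, where $k_j^\infty$ is the corresponding block rank for the Jacobian of the projection onto that manifold. This exponent depends on curvature and is not determined by local Gaussian approximations.

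## 1 Introduction

Proximal operators are a basic tool of optimization, and for nonconvex functions they can see past local minimizers. For $f:\mathbb R^d\to\mathbb R$ with $d\ge2$, and for a fixed $t>0$, let
$$\operatorname{prox}_{tf}(x):=\operatorname*{argmin}_z\phi_x(z),\qquad \phi_x(z):=f(z)+\frac{\|z-x\|^2}{2t},\qquad u(x):=\min_z\phi_x(z).$$
We call $x$ the *anchor*. When the minimizer is unique, it is approximated for small $\delta>0$ by the mean of the Gibbs measure proportional to $\exp(-\phi_x/\delta)$ [16].

Zhang, Han, Chow, Osher and Schaeffer [18] compute this mean in the tensor-train format [14]. A tensor $\Psi$ on a finite product grid $\mathcal Z\subset\mathbb R^d$ is written as a product $G_1(z_1)\cdots G_d(z_d)$ of matrix-valued *cores*. The least possible number of columns of $G_j$ is the *TT rank* $r_j(\Psi)$. It equals the rank of $\Psi$ viewed as a matrix with row index $(z_1,\dots,z_j)$. With quadrature weights absorbed into $\Psi$, the estimate of the proximal point is
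$$P_\Psi(x):=\frac1{W(x)}\sum_{z\in\mathcal Z}z\,\Psi(z)\,e^{-\|z-x\|^2/(2t\delta)},\qquad W(x):=\sum_{z\in\mathcal Z}\Psi(z)\,e^{-\|z-x\|^2/(2t\delta)}. \tag{1}$$

In their algorithm TT-IPP, the tensor approximates $\psi_\delta:=\exp(-f/\delta)$. It does not depend on the anchor, so it is reused as the anchor moves. The error analysis in [18] takes the accuracy of the tensor as given. Low rank is attributed to smoothness and concentration, and in one experiment the rank falls to one as $\delta$ decreases [18, Section 6.1].

This raises a question: *how large must the ranks be for one tensor to deliver the proximal operator on a whole set of anchors?* We answer it up to constant factors. The answer is governed by the ranks of the off-diagonal blocks of the Jacobian of $\operatorname{prox}_{tf}$.

TT cross approximation and rounding monitor a different quantity, the relative Frobenius error. We show that the ranks needed for that criterion are governed by the same invariant at $t=\infty$, where the proximal operator becomes the projection onto the set of minimizers. The two answers can be far apart. A unique nondegenerate minimizer gives bounded Frobenius ranks. For analytic $f$, however, bounded ranks can reproduce the proximal operator on a ball as $\delta\to0$ only if $f$ is a sum of univariate functions.

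### 1.1 Prior work

Sharp bounds on the bias of the Gibbs mean for weakly convex functions are given in [3]. TT rank bounds based on Sobolev regularity can be found in [8]. The closest earlier result is due to Rohrbach, Dolgov, Grasedyck and Scheichl [17]. They bound the TT ranks of Gaussian densities from above through the off-diagonal blocks of the precision matrix, and we take the focus on these blocks from them. The same blocks control the ranks of quadratic potentials [4, 9]. Dolgov and Savostyanov [5] use tempering to lower TT ranks in global optimization. We are not aware of earlier matching bounds on the temperature dependence for general nonquadratic $f$.

At zero temperature, sums of products become minima of sums. Gaubert, McEneaney and Qu [7] proved asymptotic error estimates for max-plus approximation by quadratics, and Akian, Gaubert, Liu and Qi [2] study tropical low-rank approximation. For oscillatory kernels, Engquist and Zhao [6] bounded the separation rank of the Helmholtz Green's function.

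Several of our tools are classical. Abelson [1] used the rank of a mixed Hessian to bound communication. Lemma 1 is a relative of the normal form for canonical relations of constant rank [11, Section 21.2]. We prove it directly because we need a minimum and not only a critical value. We also use Poisson summation for Gaussian lattice sums as in [12], and Hörmander's estimate for oscillatory integral operators [10].

### 1.2 Contributions and organization

1. We find the least TT ranks for which (1) is accurate on a ball of anchors. The bounds match in the temperature, the accuracy and the radius, including the logarithm (Theorem 2).
2. The optimal tensors have nonnegative cores. They come from writing $f$ locally as the minimum of a chain with $k_j$ hidden variables on the $j$-th bond (Theorem 1).
3. We find the exact order of the Frobenius ranks of $\psi_\delta$ when it concentrates on a manifold (Theorem 3).

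Section 2 constructs the chain representation. Sections 3 and 4 treat the two notions of accuracy. Section 5 gives examples, and Section 6 discusses limitations. Three supporting proofs are in Appendix A.

## 2 Coupling ranks and chain representations

In this section, we define the invariant and show that it counts hidden variables. For a $d\times d$ matrix $A$, let $A_{[j]}$ be the block with rows $1,\dots,j$ and columns $j+1,\dots,d$. Smooth means $C^\infty$, and cubes are parallel to the axes. The positive constants $c,C$ may change from line to line.

**Assumption 1.** The function $f$ is continuous and bounded below.

**Definition 1.** Let $\mathbf k=(k_1,\dots,k_{d-1})$. We say that $f$ has *coupling ranks $\mathbf k$ near $z$* if, on a neighborhood of $z$, it is smooth and $\operatorname{rank}(\nabla^2f)_{[j]}=k_j$ for all $j$. An anchor $x$ is *$\mathbf k$-regular* if $\phi_x$ has a unique minimizer $z^*(x)$, the function $f$ has coupling ranks $\mathbf k$ near $z^*(x)$, and $I+t\nabla^2f(z^*(x))$ is positive definite.

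**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) The $\mathbf k$-regular anchors form an open set. On this set $z^*$ and $u$ are smooth, $\nabla u=(x-z^*)/t$, and the blocks $(Dz^*)_{[j]}$ and $(\nabla^2u)_{[j]}$ have rank $k_j$.*

*(b) For $x$ in a compact set of $\mathbf k$-regular anchors and $z$ in a bounded set,*
$$c\|z-z^*(x)\|^2\le\phi_x(z)-u(x)\le C\|z-z^*(x)\|^2 .$$

*(c) If $f$ is real-analytic and $k_j=\max_z\operatorname{rank}(\nabla^2f(z))_{[j]}$, then almost every anchor is $\mathbf k$-regular.*

*Proof.* See Appendix A.1. ∎

We first consider a single splitting of the variables.

**Lemma 1.** *Let $g(x,y)$ be smooth near the origin of $\mathbb R^p\times\mathbb R^q$, with mixed Hessian $g_{xy}$ of constant rank $k$. Near the origin there are smooth functions $\alpha(x,s)$ and $\beta(s,y)$, with $s\in\mathbb R^k$, such that $\nabla_s^2(\alpha+\beta)$ is positive definite and*
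$$g(x,y)=\min_{s\text{ near }0}\,[\alpha(x,s)+\beta(s,y)].$$
*The minimum is attained at a smooth critical point $\sigma(x,y)$ with $\sigma(0,0)=0$ and $\operatorname{rank}\partial_x\sigma=k$.*

*Proof.* The case $k=0$ is immediate. Otherwise, subtract $g(x,0)+g(0,y)-g(0,0)$ and change $x$ and $y$ linearly and separately. We may then assume
$$g(x,y)=\langle x^1,y^1\rangle+O_3,\qquad x=(x^1,x^2),\quad y=(y^1,y^2),\quad x^1,y^1\in\mathbb R^k,$$
where $O_n$ denotes terms of order at least $n$. We identify $a,b\in\mathbb R^k$ with $(a,0)\in\mathbb R^p$ and $(b,0)\in\mathbb R^q$.

The two-form $\sum g_{x_iy_l}\,dx_i\wedge dy_l$ is closed and has constant rank. By the Frobenius theorem, its kernel
$$\{(\xi,\eta):\ \xi^Tg_{xy}=0,\ g_{xy}\eta=0\}$$
is integrable. Near the origin, the leaves are graphs of $(x^1,y^1)$ over a fixed cube in the variables $(x^2,y^2)$. The kernel is the direct sum of an $x$-part and a $y$-part. Hence, on a leaf, $x^1$ depends only on $x^2$ and $y^1$ only on $y^2$, so each leaf is a product $\mathcal A\times\mathcal B$. On this product, $\nabla_yg$ is independent of $x$ and $\nabla_xg$ is independent of $y$.

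Let $(a,b)$ be the point with $x^2=0$ and $y^2=0$ on the leaf through $(x,y)$. Then
$$\nabla_yg(x,b)=\nabla_yg(a,b),\qquad \nabla_xg(a,y)=\nabla_xg(a,b). \tag{2}$$
Moreover, $g(x,\cdot)-g(a,\cdot)$ is constant on $\mathcal B$, so
$$g(x,y)=g(x,b)-g(a,b)+g(a,y). \tag{3}$$

Using local maxima near the origin, define
$$\alpha(x,s):=\max_{b'\in\mathbb R^k}\big[g(x,b')-\tfrac12\|b'\|^2-\langle s,b'\rangle\big]=\tfrac12\|x^1-s\|^2+O_3,$$
$$\beta(s,y):=\max_{a'\in\mathbb R^k}\big[g(a',y)-\alpha(a',s)\big]=\langle s,y^1\rangle+\tfrac12\|y^1\|^2+O_3.$$
Both maximized functions have Hessian $-I$ at the origin. Thus each has a unique nearby critical point, and $\alpha,\beta$ are smooth. At the origin, $\nabla^2_s(\alpha+\beta)=I$. Therefore $\alpha+\beta$ has a unique nearby critical point in $s$. It is a minimum, and it is given by $\sigma=x^1-y^1+O_2$.

To compute the minimum value, take $(a,b)$ as above and set $s=\nabla_{y^1}g(a,b)-b$. By (2), the point $b$ is the maximizer for both $\alpha(x,s)$ and $\alpha(a,s)$. Hence
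$$\alpha(x,s)-\alpha(a,s)=g(x,b)-g(a,b),\qquad \nabla_s\alpha(x,s)=\nabla_s\alpha(a,s)=-b.$$
Also $\nabla_{x^1}\alpha(a,s)=\nabla_{x^1}g(a,b)=\nabla_{x^1}g(a,y)$, so $a$ is the maximizer for $\beta(s,y)$. It follows that $\beta(s,y)=g(a,y)-\alpha(a,s)$ and $\nabla_s\beta(s,y)=b$. Thus $s=\sigma(x,y)$, and the minimum value equals $g(x,y)$ by (3). ∎

Identity (3) is an additive analogue of the cross formula $A=A(:,J)A(I,J)^{-1}A(I,:)$ that underlies TT cross approximation [15]. Like that formula, Lemma 1 can be applied to one bond after another. Write $\kappa:=k_1+\dots+k_{d-1}$. A sum or integral over a zero-dimensional space is understood to have one term.

**Theorem 1.** *Suppose $f$ has coupling ranks $\mathbf k$ near $z^0$. There are closed cubes $Q$ centered at $z^0$ and $B\subset\mathbb R^\kappa$, and a smooth function*
$$F(z,s)=S_1(z_1,s_1)+S_2(s_1,z_2,s_2)+\dots+S_d(s_{d-1},z_d),\qquad s_j\in\mathbb R^{k_j}, \tag{4}$$
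*such that $\nabla_s^2F$ is positive definite on $Q\times B$ and $f(z)=\min_{s\in B}F(z,s)$ for $z\in Q$. The minimizer $\sigma(z)$ is smooth and lies in the interior of $B$.*

*Proof.* Translate $z^0$ to the origin and put $g_0=f$. Suppose $g_{j-1}(s_{j-1},z_j,\dots,z_d)$ has the following property: for every $l\ge j$, the mixed Hessian between $z_{>l}$ and the remaining variables has constant rank $k_l$. Lemma 1, applied with $x=(s_{j-1},z_j)$ and $y=z_{>j}$, gives
$$g_{j-1}(x,y)=\min_{s_j}\,[S_j(x,s_j)+g_j(s_j,y)],$$
with minimizer $\sigma_j(x,y)$.

The map $(x,y)\mapsto(\sigma_j(x,y),y)$ is a submersion, and $\nabla_yg_{j-1}(x,y)=\nabla_yg_j(\sigma_j,y)$. For $l>j$, this map therefore pulls back the two-form $\sum_{i>l}d(\partial_{z_i}g_j)\wedge dz_i$ to the corresponding form for $g_{j-1}$. The rank of such a form is twice the rank of the mixed Hessian. Submersions are open, and pulling back by them preserves rank. Hence $g_j$ has the required property near the origin.

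After $d-1$ steps, put $S_d=g_{d-1}$. Minimizing $F$ successively over $s_{d-1},\dots,s_1$ returns $f$. The positive definite Hessians of these minimizations are the pivots in a block elimination of $\nabla_s^2F$. Thus $\nabla_s^2F$ is positive definite at the origin. It remains to choose $B$ small and then $Q$ smaller. ∎

## 3 Tensor train ranks for estimating the proximal operator

In this section, we prove the main result. Call $\Psi$ *$\varepsilon$-accurate on $X$* if $W(x)\ne0$ and $\|P_\Psi(x)-z^*(x)\|\le\varepsilon$ for all $x\in X$. The grid is arbitrary, and $\Psi$ need not be close to $\psi_\delta$ in any norm. Set
$$L:=\log\Big(1+\frac{\delta}{\varepsilon^2}\Big),\qquad N:=R\sqrt{L/\delta}.$$

**Theorem 2.** *Suppose Assumption 1 holds, and let $K$ be a compact set of $\mathbf k$-regular anchors. There are constants $0<c\le1\le C$, depending only on $f$, $t$ and $K$, such that the following hold whenever $0<C\delta\le\varepsilon\le c$.*

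*(a) If $\Psi$ is $\varepsilon$-accurate on a ball of radius $R$ contained in $K$, then $r_j(\Psi)\ge cN^{k_j}$ for all $j$.*

*(b) Let $R\ge\varepsilon+\sqrt{\delta L}$, and let $X\subset K$ have diameter at most $2R$. Some tensor with nonnegative cores is $\varepsilon$-accurate on $X$ and has $r_j(\Psi)\le CN^{k_j}$ for all $j$. Its grid is uniform, with mesh size comparable to $\sqrt{\delta/L}$.*

### 3.1 The lower bound

The idea is that accuracy of $P_\Psi$ determines $\log|W|$ up to a function with small gradient. This forces a large matrix of values of $W$ to be invertible.

*Proof of Theorem 2(a).* Fix $j$ and write $k=k_j$. We may assume $k\ge1$. On the ball, $W$ has constant sign and $t\delta\nabla\log|W|=P_\Psi-x$. Hence
$$|W|=e^{-(u+g)/\delta},\qquad \|\nabla g\|=\|P_\Psi-z^*\|/t\le\varepsilon/t. \tag{5}$$
The Gaussian in (1) is a product of univariate functions. Thus $W$ is a sum of $r_j(\Psi)$ products of a function of $x_{\le j}$ and a function of $x_{>j}$.

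Let $x^0$ be the center of the ball. By Proposition 1(a) and compactness, $(\nabla^2u(x^0))_{[j]}$ has a $k\times k$ submatrix whose inverse has norm at most $C$. Displace $x^0$ by $a\in\mathbb R^k$ in the row coordinates of this submatrix and by $b\in\mathbb R^k$ in its column coordinates. We regard $u,g,W$ as functions of $(a,b)$, and set
$$v(a,b):=u(a,b)-u(a,0)+\tfrac12\|a\|^2.$$

At the origin, $\nabla_av=0$, $\nabla_a^2v=I$, and $v_{ab}$ is invertible. The implicit function theorem gives a smooth map $b(y)$ with $b(0)=0$ and $\nabla_av(y,b(y))=0$. Its domain and Lipschitz constant are uniform in $x^0\in K$. Since $R$ is bounded, there is $c_0>0$ such that, for all $a,y\in[0,c_0R]^k$, the point $(a,b(y))$ lies in the ball and
$$\tfrac12I\preceq\nabla_a^2v(a,b(y))\preceq2I.$$

Define
$$M(a,y):=\exp\Big(-\frac{(v+g)(a,b(y))-(v+g)(y,b(y))}{\delta}\Big).$$
This is $W(a,b(y))$ multiplied by a function of $a$ and a function of $y$. Every matrix sampled from $M$ therefore has rank at most $r_j(\Psi)$. By (5) and Taylor's theorem,
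$$M(y,y)=1,\qquad 0<M(a,y)\le\exp\Big(-\frac{\|a-y\|^2}{4\delta}+\frac{\varepsilon\|a-y\|}{t\delta}\Big). \tag{6}$$
We distinguish two cases, using a small constant $c_1$ that is fixed in the second.

*Case 1: $\varepsilon\ge c_1\sqrt\delta$.* Sample both variables on $\ell\mathbb Z^k\cap[0,c_0R]^k$, where $\ell=C(\varepsilon+\sqrt\delta)$ and $C$ is large. By (6), the off-diagonal entries are at most $e^{-\|a-y\|^2/(8\delta)}$, and they sum to less than one in each row. The matrix is invertible. Since $L\le\delta/\varepsilon^2$,
$$r_j(\Psi)\ge(c_0R/\ell)^k\ge c(R/\varepsilon)^k\ge cN^k.$$

*Case 2: $\varepsilon<c_1\sqrt\delta$.* Put
$$\eta:=(\varepsilon/\sqrt\delta)^{1/2},\qquad \lambda^2:=\frac{2k\pi^2}{\log(1/\eta)},\qquad \ell:=\lambda\sqrt\delta.$$
Since $\varepsilon\ge\delta$, we have $\delta^{1/4}\le\eta<\sqrt{c_1}$. For small $c_1$, it follows that $\lambda\le1$ and $\ell\le\delta^{1/4}/2$.

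Keep the points $a\in\ell\mathbb Z^k\cap[0,c_0R]^k$ for which every $\lfloor a_i/\delta^{1/4}\rfloor$ is even. There are at least $c(R/\ell)^k$ of them. They form clusters of diameter $O(\delta^{1/4})$, at mutual distance at least $\delta^{1/4}$.

In each cluster, choose a point $y^0$ and let $H=\nabla_a^2v(y^0,b(y^0))$. Write $\xi=(a-y)/\sqrt\delta$. Let $M_0(a,y)=e^{-\xi^TH\xi/2}$ when $a,y$ belong to that cluster, and let $M_0(a,y)=0$ when they belong to different clusters.

Within a cluster, the exponents of $M$ and $M_0$ differ by at most $C\eta(\|\xi\|+\|\xi\|^2)$. Between clusters, $\|\xi\|\ge1/\eta$. In both situations, (6) gives $|M-M_0|\le C\eta e^{-\|\xi\|^2/8}$. Summing over rows and columns,
$$\|M-M_0\|_{\rm op}\le C\eta\lambda^{-k}. \tag{7}$$

Each diagonal block of $M_0$ is a finite section of a convolution on $\mathbb Z^k$. By Poisson summation, its symbol at $\vartheta\in[-\pi,\pi]^k$ is
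$$\frac{(2\pi)^{k/2}}{\lambda^k\sqrt{\det H}}\sum_{n\in\mathbb Z^k}\exp\Big(-\frac{(\vartheta+2\pi n)^TH^{-1}(\vartheta+2\pi n)}{2\lambda^2}\Big)\ge c\lambda^{-k}e^{-k\pi^2/\lambda^2}=c\lambda^{-k}\sqrt\eta.$$
Thus $M_0\succeq c\lambda^{-k}\sqrt\eta\,I$. By (7), $M$ is invertible once $c_1$ is small. Finally, $L=\log(1+\eta^{-4})\le5\log(1/\eta)$, so $r_j(\Psi)\ge c(R/\ell)^k\ge cN^k$. ∎

### 3.2 The upper bound

We place the hidden variables in (4) on a lattice and use them as the bond indices. The following form of Laplace's method controls the error.

**Lemma 2.** *Let $D\subset\mathbb R^n$ contain the ball of radius $c_0$ about $w^*$, and let $c_0I\preceq H\preceq C_0I$. Suppose that, on $D$,*
$$E(w)\ge c_0\|w-w^*\|^2,\qquad \big|E(w)-\tfrac12(w-w^*)^TH(w-w^*)\big|\le C_0\|w-w^*\|^3.$$
*For $0<h\le\sqrt\delta\le1$, put $\eta=\sqrt\delta+e^{-c\delta/h^2}$. Then, with sums over $h\mathbb Z^n\cap D$,*
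$$\Big(\frac h{\sqrt\delta}\Big)^n\sum e^{-E/\delta}=\frac{(2\pi)^{n/2}}{\sqrt{\det H}}+O(\eta),\qquad \Big(\frac h{\sqrt\delta}\Big)^n\sum\frac{w-w^*}{\sqrt\delta}\,e^{-E/\delta}=O(\eta).$$
*The constants depend only on $n,c_0,C_0$.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 2(b).* Cover $z^*(K)$ by the interiors of finitely many cubes $Q_l$ from Theorem 1, with associated $B_l,F_l,\sigma_l$. Extend each $\sigma_l$ to a Lipschitz map on $\mathbb R^d$. Let $\chi_l$ be a product of nonnegative Lipschitz univariate functions that is positive in the interior of $Q_l$ and zero elsewhere. Let $\Omega$ be a cube containing all $Q_l$. On $h\mathbb Z^d\cap\Omega$, define
$$\Psi_0(z):=\sum_l\chi_l(z)\sum_{s\in h\mathbb Z^\kappa\cap B_l}e^{-F_l(z,s)/\delta}. \tag{8}$$
By (4), the $l$-th term is a tensor train with nonnegative cores whose $j$-th bond is indexed by $s_j$. Put $\tau:=\max\{h,\sqrt\delta\}$. Our choice of $h$ will make $\tau$ small.

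*Step 1: concentration.* Fix $x\in K$ and write $z^*=z^*(x)$. Give each triple $(l,z,s)$ in (8) a probability proportional to
$$\chi_l(z)\exp\Big(-\frac{[F_l(z,s)-f(z)]+[\phi_x(z)-u(x)]}{\delta}\Big). \tag{9}$$
Then $P_{\Psi_0}(x)=\mathbb E[z]$. By Theorem 1 and Proposition 1(b), the numerator in the exponent lies between $c_2\rho^2$ and $C\rho^2$, where
$$\rho^2:=\|z-z^*\|^2+\|s-\sigma_l(z)\|^2.$$

For some $l$, the function $\chi_l$ is bounded below on a ball of fixed radius about $z^*$. Counting the lattice points with $\rho\le C\tau$ shows that the weights (9) sum to at least $c(\tau/h)^{d+\kappa}e^{-C\tau^2/\delta}$. When $\rho$ exceeds a large multiple of $\tau$, the probability of a triple is therefore at most
$$C(h/\tau)^{d+\kappa}e^{-c_2\rho^2/(2\delta)}\le C(h/\tau)^{d+\kappa}e^{-c_2\rho^2/(2\tau^2)}.$$
Summing first over $s$ and then over $z$ gives
$$\mathbb E\big[e^{c\rho^2/\tau^2}\big]\le C. \tag{10}$$
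In particular, $\|P_{\Psi_0}(x)-z^*\|\le C\tau$.

*Step 2: the error on a fine lattice.* Suppose $h\le\sqrt\delta$, and let $\eta$ be as in Lemma 2. Applying that lemma in $s$ gives, uniformly on the grid,
$$(h/\sqrt\delta)^\kappa\,\Psi_0(z)=e^{-f(z)/\delta}\big(A(z)+O(\eta)\big),\qquad A(z):=\sum_l\frac{(2\pi)^{\kappa/2}\chi_l(z)}{\sqrt{\det\nabla_s^2F_l(z,\sigma_l(z))}}.$$
The function $A$ is Lipschitz and is bounded below by a positive constant on $z^*(K)$.

Now write $A(z)=A(z^*)+O(\|z-z^*\|)$ and apply Lemma 2 in $z$, with $E=\phi_x-u(x)$. After a common normalization, the numerator of $P_{\Psi_0}(x)-z^*$ is $O(\sqrt\delta\,\eta)$, and the denominator is at least $c-C\eta$. The error is thus $O(\sqrt\delta\,\eta)$ when $\eta$ is below a fixed constant. For larger $\eta$, the same bound follows from Step 1. Step 1 also covers $h>\sqrt\delta$. In all cases,
$$\|P_{\Psi_0}(x)-z^*(x)\|\le C\delta+C\tau e^{-c\delta/h^2}. \tag{11}$$

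*Step 3: truncation.* Fix $x^0\in X$ and a large constant $\Lambda$. Obtain $\Psi$ from (8) by keeping only the terms with
$$\|s-\sigma_l(z^*(x^0))\|_\infty\le\Lambda R.$$
This restricts each $s_j$ separately, so
$$r_j(\Psi)\le C(1+\Lambda R/h)^{k_j}. \tag{12}$$

The maps $\sigma_l$ and $z^*|_K$ are Lipschitz. For $x\in X$ and large $\Lambda$, every discarded triple therefore has $\rho\ge c\Lambda R$. Suppose $R\ge\tau/2$. By (10), the discarded triples then have total probability at most $1/2$, and conditioning on the remaining ones gives
$$\|P_\Psi(x)-P_{\Psi_0}(x)\|\le C\tau e^{-c\Lambda^2R^2/\tau^2}. \tag{13}$$

*Step 4: the parameters.* Take $h=\gamma\sqrt{\delta/L}$ with a small constant $\gamma\le1/2$.

If $\varepsilon\le\sqrt\delta$, then $L\ge\log2$, $\tau=\sqrt\delta$, and $\tau e^{-L/2}\le\varepsilon$. Also $\delta/h^2=L/\gamma^2$ and $R^2/\tau^2\ge L$.

If $\varepsilon>\sqrt\delta$, then $L\ge\delta/(2\varepsilon^2)$. Hence $h\le\sqrt2\gamma\varepsilon$ and $\tau\le\varepsilon\le R$. Moreover, $\tau e^{-c\delta/h^2}\le Ch$.

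In both cases $\tau$ is small and $R\ge\tau/2$. For small $\gamma$ and large $\Lambda$, the last term of (11) and the right side of (13) are each at most $\varepsilon/3$. The first term of (11) is at most $\varepsilon/3$ if the constant in the hypothesis $C\delta\le\varepsilon$ is large enough. Finally, $N\ge\max\{\varepsilon\sqrt{L/\delta},L\}\ge\log2$, so (12) gives $r_j(\Psi)\le CN^{k_j}$. ∎

**Corollary 1.** *Let $f$ be real-analytic and bounded below, let $\mathbf k$ be as in Proposition 1(c), and let $X$ be a closed ball of $\mathbf k$-regular anchors. If $k_j\ge1$, then any tensors $\Psi_\delta$ with $r_j(\Psi_\delta)\le r$ whose estimates are defined on $X$ satisfy*
$$\liminf_{\delta\to0^+}\ \sup_{x\in X}\|P_{\Psi_\delta}(x)-z^*(x)\|\ge c\,r^{-1/k_j}.$$
*Bounded ranks can give vanishing error on $X$ if and only if $f$ is a sum of univariate functions.*

*Proof.* For fixed $\varepsilon$, we have $N\to R/\varepsilon$ as $\delta\to0$, so Theorem 2(a) gives the inequality. All $k_j$ vanish exactly when all mixed second derivatives vanish. In that case, apply Theorem 2(b) with $\varepsilon=C\delta$. ∎

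At fixed accuracy, $N$ increases as $\delta$ decreases. On a fixed ball, the optimal rank grows from order $(\varepsilon^{-1}\log(1/\varepsilon))^{k_j/2}$ at $\delta\asymp\varepsilon$ to order $\varepsilon^{-k_j}$ for $\delta\le\varepsilon^2$.

Localizing the anchors lowers the rank. For $\varepsilon\asymp\delta$ and the smallest radius allowed in Theorem 2(b), the optimal rank is of order $\log^{k_j}(1/\delta)$. The lower bounds do not contradict the convergence analysis of [18], which needs accuracy only along the iterates.

## 4 Tensor train ranks at a fixed Frobenius tolerance

In this section, we approximate $\psi_\delta$ in $L^2(\mathbb R^d)$, the continuum form of the Frobenius norm. For $g\in L^2(\mathbb R^d)$, let $r_j(g)$ be the rank of the integral operator with kernel $g(z_{\le j},z_{>j})$.

**Assumption 2.** The function $f$ is continuous, and $f(z)/\|z\|^p\to\infty$ as $\|z\|\to\infty$ for some $p>0$. Its global minimizers form a compact connected real-analytic submanifold $\mathcal M$ without boundary, possibly a point. Near $\mathcal M$ the function is $C^2$, and its Hessian is positive definite on every normal space of $\mathcal M$.

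The nearest-point projection $\pi$ onto $\mathcal M$ is analytic on a thin tube $\mathcal T=\{\operatorname{dist}(\cdot,\mathcal M)<\rho_0\}$, where it is the limit of $\operatorname{prox}_{tf}$ as $t\to\infty$. Define
$$k_j^\infty:=\max_{x\in\mathcal T}\operatorname{rank}(D\pi(x))_{[j]}.$$
By analyticity, all these maxima are attained on an open subset $\mathcal T_0$ of full measure in $\mathcal T$. In particular, they do not depend on $\rho_0$.

**Theorem 3.** *Suppose Assumption 2 holds, and let $\theta\in(0,1)$. There are $c,C>0$ such that, for all sufficiently small $\delta$, every $g$ with $\|g-\psi_\delta\|_2\le\theta\|\psi_\delta\|_2$ satisfies*
$$r_j(g)\ge c\,\delta^{-k_j^\infty/2}\quad\text{for all }j.$$
*Some such $g$ satisfies $r_j(g)\le C\delta^{-k_j^\infty/2}$ for all $j$.*

For the proof, we replace the heat kernel in (1) by the Schrödinger kernel. With $h:=\sqrt\delta$ and $T>0$, let
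$$U_hg(x):=(2\pi iTh)^{-d/2}\int e^{i\|x-z\|^2/(2Th)}g(z)\,dz.$$
This is a tensor product of univariate unitary operators, so it preserves norms and all TT ranks. It turns concentration near $\mathcal M$ into oscillation.

**Lemma 3.** *Suppose Assumption 2 holds. For every $\gamma>0$, there are $T>0$ and $b\in C_c^\infty(\mathcal T_0)$ such that, for all sufficiently small $\delta$,*
$$\Big\|\frac{U_h\psi_\delta}{\|\psi_\delta\|_2}-b\,e^{iw/h}\Big\|_2\le\gamma,\qquad w:=\frac{\operatorname{dist}(\cdot,\mathcal M)^2}{2T}.$$

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 3.* Let $G=be^{iw/h}$. Since $\nabla^2w=(I-D\pi)/T$, the phase $w$ has coupling ranks $\mathbf k^\infty$ near every point of $\mathcal T_0$.

For the lower bound, write $k=k_j^\infty$. We use Hörmander's estimate [10]: on $\mathbb R^k\times\mathbb R^k$, a kernel $ae^{iS/h}$ with $a\in C_c^\infty$, $S$ smooth and real, and $\det S_{xy}\ne0$ on $\operatorname{supp}a$ has $L^2$ operator norm $O(h^{k/2})$. The bound is uniform over compact smooth families.

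Split $b$ into finitely many pieces, on each of which one $k\times k$ minor of $(\nabla^2w)_{[j]}$ does not vanish. Freeze the other variables, apply the estimate, and integrate over their bounded range. This gives $\|G\|_{\rm op}\le Ch^{k/2}$ for the $j$-th splitting.

Choose $\gamma<(1-\theta)/2$. If $g$ is as in the theorem, then $G$ is within $\theta+\gamma$ of a kernel of rank $r_j(g)$, while $\|G\|_2\ge1-\gamma$. The Eckart–Young theorem gives
$$(\theta+\gamma)^2\ge\|G\|_2^2-r_j(g)\|G\|_{\rm op}^2\ge(1-\gamma)^2-Cr_j(g)h^k.$$
Hence $r_j(g)\ge ch^{-k}$.

For the upper bound, take $\gamma=\theta/3$ and apply Theorem 1 to $w$ at a point of $\mathcal T_0$, with $\kappa=\sum_jk_j^\infty$. Let $\chi$ be a product of univariate smooth cutoffs, supported in the interior of $B$ and equal to one near $\sigma(Q)$. Fix $\lambda>0$ with $\lambda\sup\|\nabla_sF\|<\pi$. For $x\in Q$, set
$$G_Q(x):=(\lambda h)^\kappa(2\pi ih)^{-\kappa/2}\sum_{s\in\lambda h\mathbb Z^\kappa}\chi(s)e^{iF(x,s)/h}.$$
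By (4), this function has TT ranks $O(h^{-k_j^\infty})$. Poisson summation gives
$$G_Q(x)=(2\pi ih)^{-\kappa/2}\sum_{n\in\mathbb Z^\kappa}\int\chi(s)\,e^{i(F(x,s)-2\pi\langle n,s\rangle/\lambda)/h}\,ds.$$

For $n\ne0$, the gradient of the phase has norm at least $\pi\|n\|/\lambda$. Repeated integration by parts shows that these terms contribute $O(h)$ in total. Stationary phase [11, Section 7.7] applied to the term $n=0$ then yields, uniformly on $Q$,
$$G_Q=A_Qe^{iw/h}+O(h),\qquad A_Q(x):=\big(\det\nabla_s^2F(x,\sigma(x))\big)^{-1/2}.$$

Each $A_Q$ is continuous and positive. As $Q$ varies and $Q'$ ranges over its subcubes, the functions $\mathbf 1_{Q'}A_Q$ therefore span a dense subspace of $L^2(\mathcal T_0)$. Choose a finite combination of them within $\gamma$ of $b$, independently of $h$. The same combination of the functions $\mathbf 1_{Q'}G_Q$ is within $\gamma+O(h)$ of $G$ and has ranks $O(h^{-k_j^\infty})$.

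Apply $\|\psi_\delta\|_2U_h^{-1}$ and take the real part, which at most doubles the ranks. For small $\delta$, the relative error is at most $2\gamma+O(h)\le\theta$. ∎

## 5 Examples

### 5.1 Benchmark functions

The table lists the generic coupling ranks of several analytic benchmarks used in [18], and of a generic quadratic. The last column is the optimal rank for accuracy $\varepsilon=C\delta$ on a fixed ball of regular anchors.

| Function | Structure | $k_j$ | Order of the optimal rank |
|---|---|---|---|
| Rastrigin | sum of univariate terms | $0$ | $1$ |
| Rosenbrock, Trid | nearest-neighbor chain | $1$ | $(\delta^{-1}\log\delta^{-1})^{1/2}$ |
| Griewank, Exponential | univariate terms plus one product | $1$ | $(\delta^{-1}\log\delta^{-1})^{1/2}$ |
| Generic positive definite quadratic | full-rank blocks | $\min\{j,d-j\}$ | $(\delta^{-1}\log\delta^{-1})^{\min\{j,d-j\}/2}$ |

For these benchmarks, the exponent is independent of the dimension. The last row holds for every ordering of the variables. Thus neither smoothness nor convexity keeps the exponent bounded as $d$ grows.

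### 5.2 The geometry of the minimizers

If $\mathcal M$ is a point, then $\pi$ is constant and Theorem 3 gives bounded ranks. This is consistent with the small ranks reported in [18]. By Corollary 1, a small Frobenius error alone does not make the proximal estimates accurate away from the minimizer.

Next, let $A$ be positive definite and
$$f(z)=(z^TAz-1)^2.$$
The minimizers form an ellipsoid, and $\nabla^2f$ has rank one at each of them. Nevertheless,
$$k_j^\infty=\min\{\operatorname{rank}A_{[j]}+1,\ j,\ d-j\}. \tag{14}$$

To see this, write $x=m+\mu Am$ with $m=\pi(x)$ and $\mu\ne0$ small. Differentiating this relation and the constraint gives
$$D\pi(x)=B-\frac{vv^T}{v^TB^{-1}v},\qquad B=(I+\mu A)^{-1},\quad v=BAm.$$
By block inversion, $B_{[j]}$ has the same rank as $A_{[j]}$, which proves the upper bound in (14). For fixed $\mu$, the vector $v$ takes every direction as $m$ varies. If $B_{[j]}$ has full rank, choose $v_{\le j}=0$. Otherwise, choose $v_{\le j}$ outside its column space and $v_{>j}$ outside its row space. These choices attain the bound.

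A sphere of minimizers therefore requires ranks of order $\delta^{-1/2}$ in every dimension. A generic ellipsoid, however close to the sphere, requires order $\delta^{-\lfloor d/2\rfloor/2}$ at the middle bond.

Nondegeneracy cannot be dropped from Theorem 3. The convex polynomial $f=(z_1-z_2)^2+z_1^4$ has a unique minimizer. Here $\|\psi_\delta\|_2^2=c\delta^{3/4}$, while the operator norm is at most $\int e^{-s^2/\delta}ds=\sqrt{\pi\delta}$. By the Eckart–Young theorem, any fixed relative tolerance below one requires rank at least $c\delta^{-1/4}$.

## 6 Conclusions

We determined the order of the TT ranks needed to evaluate a proximal operator from one tensor, and of the ranks needed to approximate the Gibbs function in the Frobenius norm. In both cases, the exponent comes from an off-diagonal block of the Jacobian of a proximal map.

The results have three limitations. The constants depend on $f$ and $d$, so an exponent independent of the dimension does not by itself give polynomial cost in $d$. The upper bounds are existence statements, and we do not show that TT cross approximation finds the optimal tensors. Finally, Theorem 2(b) excludes irregular anchors, and Theorem 3 excludes degenerate minimizers. Finding the rank exponent at a general degenerate analytic minimizer remains open.

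## Appendix A Additional proofs

### A.1 Proof of Proposition 1

(a) Under Assumption 1, minimizers of $\phi_x$ exist, are locally bounded in $x$, and have closed graph. For anchors near a regular anchor $x^0$, all minimizers therefore lie near $z^*(x^0)$. They solve $z+t\nabla f(z)=x$. By the inverse function theorem, the nearby solution is unique and smooth, with $Dz^*=(I+t\nabla^2f)^{-1}$. This proves openness. Differentiating $u(x)=\phi_x(z^*(x))$ gives the formula for $\nabla u$.

For a positive definite matrix $\begin{pmatrix}A&B\\B^T&D\end{pmatrix}$, the upper right block of the inverse is $-A^{-1}B(D-B^TA^{-1}B)^{-1}$. This has the same rank as $B$, which proves the rank statements.

(b) For $z$ within a small fixed distance of $z^*(x)$, use Taylor's theorem. Elsewhere, $\phi_x(z)-u(x)$ is continuous and positive on a compact set.

(c) The function $\|x\|^2/(2t)-u(x)$ is finite and convex, and every minimizer $z$ of $\phi_x$ gives a subgradient $z/t$. Hence the minimizer is unique for almost every $x$. Let $\Gamma(z)=z+t\nabla f(z)$. Anchors with a degenerate minimizer are critical values of $\Gamma$, and they form a null set by Sard's theorem. The set where some block rank is less than $k_j$ is closed, and it is null by analyticity. Its image under $\Gamma$ is also null. Every remaining anchor is $\mathbf k$-regular. ∎

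### A.2 Proof of Lemma 2

Put $\xi=(w-w^*)/\sqrt\delta$ and $\lambda=h/\sqrt\delta\le1$. Extend $e^{-E/\delta}$ by zero outside $D$. The hypotheses give, on all of $\mathbb R^n$,
$$\big|e^{-E/\delta}-e^{-\xi^TH\xi/2}\big|\le C\sqrt\delta\,\|\xi\|^3e^{-c\|\xi\|^2}.$$
For fixed $m$, the sum of $\lambda^n\|\xi\|^me^{-c\|\xi\|^2}$ over any translate of $\lambda\mathbb Z^n$ is bounded uniformly in $\lambda\le1$. Replacing $e^{-E/\delta}$ by the Gaussian thus changes each normalized sum by $O(\sqrt\delta)$.

Now apply Poisson summation to $e^{-\xi^TH\xi/2}$ and $\xi e^{-\xi^TH\xi/2}$. The zero frequencies give $(2\pi)^{n/2}(\det H)^{-1/2}$ and $0$. The other frequencies contribute $O(e^{-c/\lambda^2})$. ∎

### A.3 Proof of Lemma 3

We may assume $\min f=0$. Let $n=\dim\mathcal M$ and $q=d-n$. Let $\mathcal N$ be the normal bundle, with measure $dm\,d\zeta$. In tubular coordinates $x=m+\nu$,
$$dx=J(m,\nu)\,dm\,d\nu,\qquad J(m,\nu)=\det(I-S_\nu),$$
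where $S_\nu$ is the shape operator. The matrix $I-S_\nu$ is also the Hessian at $m$ of the function $\|x-\cdot\|^2/2$ on $\mathcal M$. We take the tube thin enough that this matrix is uniformly positive definite. For almost every $x\in\mathbb R^d$, all critical points of this squared distance are nondegenerate [13, Section 6].

Fix a smooth cutoff $\chi$ supported in $[0,\rho_0)$ and equal to one near zero. For $a\in L^2(\mathcal N)$, define
$$E_ha(m+h\zeta):=h^{-q/2}a(m,\zeta)\,\chi(h\|\zeta\|)$$
on the tube, and extend it by zero. Dominated convergence gives $\|E_ha\|_2\to\|a\|_2$.

On the tube, $f\ge c\operatorname{dist}(\cdot,\mathcal M)^2$. Outside it, $\psi_\delta$ has exponentially small $L^2$ norm. Taylor's theorem and dominated convergence therefore give
$$\big\|\psi_\delta/\|\psi_\delta\|_2-E_ha_0\big\|_2\to0,$$
where $a_0$ is the function $\exp(-\zeta^T\nabla^2f(m)\zeta/2)$, normalized in $L^2(\mathcal N)$.

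Let $\hat a$ denote the unitary Fourier transform in the normal fibers. Choose $a$ with $\hat a\in C_c^\infty(\mathcal N)$ and $\|a-a_0\|_2<\gamma/3$. Then choose $T$ so small that $T\|\xi\|<\rho_0$ for all $(m,\xi)\in\operatorname{supp}\hat a$.

Expanding $\|x-m-h\zeta\|^2$ gives
$$U_hE_ha(x)=(2\pi iT)^{-d/2}h^{-n/2}\int_{\mathcal M}e^{i\|x-m\|^2/(2Th)}A_h(m)\,dm,$$
where
$$A_h(m):=\int_{\mathcal N_m}e^{-i\langle x-m,\zeta\rangle/T+ih\|\zeta\|^2/(2T)}\,a(m,\zeta)\,\chi(h\|\zeta\|)\,J(m,h\zeta)\,d\zeta.$$
The function $a$ and its derivatives decay rapidly in $\zeta$. Hence, for fixed $x$, $A_h$ converges in $C^\infty(\mathcal M)$ as $h\to0$.

At a critical point of the phase, $x-m$ is normal to $\mathcal M$, and the limit of $A_h(m)$ equals $(2\pi)^{q/2}\hat a(m,(x-m)/T)$. By the choice of $T$, this vanishes unless $x\in\mathcal T$ and $m=\pi(x)$. Stationary phase [11, Theorem 7.7.5] now gives, for almost every $x$,
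$$e^{-iw(x)/h}\,U_hE_ha(x)\to b_0(x).$$
Here $b_0$ vanishes outside the tube, and on the tube
$$b_0(m+\nu):=e^{-i\pi q/4}\,T^{-q/2}\,J(m,\nu)^{-1/2}\,\hat a(m,\nu/T).$$

By the volume formula and Plancherel's theorem,
$$\|b_0\|_2=\|a\|_2=\lim_{h\to0}\|U_hE_ha\|_2.$$
Almost everywhere convergence together with convergence of the norms implies convergence in $L^2$. Finally, $\mathcal T\setminus\mathcal T_0$ is null, so we can choose $b\in C_c^\infty(\mathcal T_0)$ with $\|b-b_0\|_2<\gamma/3$. The triangle inequality completes the proof. ∎
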